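# Anti-Correlated Inputs for the Gaussian Two-Way Wire-Tap Channel: Larger Achievable Rates, Asymptotically Optimal for a Weak Eavesdropper at High Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian two-way wire-tap channel with independent noises and encoders that may use their past received signals. We give an achievable region in which the users make their inputs negatively correlated, so that the inputs partly cancel at the eavesdropper. The region contains that of Tekin and Yener. Its sum rate is strictly larger than their best sum rate, with or without jamming, whenever theirs is positive.

When the normalized eavesdropper gains $h_1,h_2$ are at most one, an outer bound meets the new region up to an explicit gap. The gap vanishes as the gains tend to zero and the eavesdropper's signal-to-noise ratio tends to infinity, which determines the whole secrecy capacity region in that limit. If the eavesdropper receives the two users at equal power, the limiting gain in sum rate is exactly $\frac12\log\frac{32}{27}$. For arbitrary fixed gains, we find the high-power secrecy sum capacity to within $\frac12\log(1+\min\{h_1,h_2\})$.

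## I. Introduction

Shannon [1] called a cipher perfect when the cryptogram is independent of the message. Wyner [2] showed that channel noise can take the place of a key, and his result was carried to Gaussian channels in [3] and to general broadcast channels in [4]. Maurer [5] and Ahlswede and Csiszár [6] showed how a key can be distilled from noisy observations by public discussion.

Tekin and Yener [7], [8] added an eavesdropper to the two-way channel of [9]. Their main theorem concerns the Gaussian two-way wire-tap channel (GTW-WT). It achieves the sum of the two link capacities, less the capacity of the eavesdropper's multiple-access channel with independent inputs.

He and Yener [10] showed that using the received signals can help. They also gave an outer bound whose gap, for proportional powers, depends only on the gains. El Gamal et al. [11] combined prefix noise with key sharing. Pierrot and Bloch [12] obtained strong secrecy and extracted an additional key from the prefix noise. Hayashi and Chen studied non-adaptive and adaptive codes [13], [14], and more recently other secrecy criteria [15], [16]. The Gaussian regions in [7], [8] and [11]–[13] are evaluated with independent inputs, which are optimal when no secrecy is required [17].

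In this paper, we show that independent inputs are not optimal under a secrecy constraint. A correlation $-\rho$ makes each input partly predictable at its receiver, which costs a rate of order $\rho^2$. It also lowers the eavesdropper's received power by an amount of order $\rho$. To create the correlation, user 1 sends a faint preview of its next codeword, and user 2 chooses its own next signal to oppose the noisy preview.

We obtain the following results.

- An achievable region for all positive gains and powers (Theorem 1). It strictly improves the best sum rates of [7] and [11, Cor. 2] whenever those are positive (Theorem 5).
- An outer bound for $h_1h_2\le1$ (Theorem 2). Together with Theorem 1, it gives the capacity region in the limit of small gains and large eavesdropper signal-to-noise ratio (Theorem 3).
- High-power bounds on the sum capacity for all fixed gains. Their gap vanishes as the smaller gain tends to zero or becomes negligible compared with the larger one (Theorem 4).

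We do not determine the capacity exactly at fixed gains, and we do not treat the binary channel of [7].

Several ingredients are known. Correlating inputs through feedback goes back to Ozarow [18] and Han [17], and a node that retransmits its received signal appears in [10]. We use the codes of Gel'fand–Pinsker [19] and Wyner–Ziv [20], key generation from the receiver's observation [5], [6], and key chaining as in [10]–[12]. The converse starts from the dependence-balance inequality of Gohari and Kramer [21], which extends [22].

## II. System Model and Problem Statement

We use the standard form of [7]. After each user subtracts its own signal,

$$Y_1=X_2+N_1,\qquad Y_2=X_1+N_2,\qquad Z=\sqrt{h_1}X_1+\sqrt{h_2}X_2+N_W. \tag{1}$$

The noises are standard normal and are independent of each other and over time. The inputs satisfy $\frac1n\sum_{i=1}^nX_{ki}^2\le P_k$. Throughout, $h_k>0$, $P_k>0$, and logarithms are to base 2.

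User $k$ holds $\Theta_k$, which consists of a uniform message $W_k$ and private randomness. The variables $\Theta_1$ and $\Theta_2$ are independent. As in [9]–[12], encoders are *adaptive*: $X_{ki}$ is a function of $(\Theta_k,Y_k^{i-1})$. The encoders of [7] are *non-adaptive*, meaning that they ignore $Y_k^{i-1}$. User $k$ decodes from $(\Theta_k,Y_k^n)$, and the eavesdropper knows the code. Write $W=(W_1,W_2)$.

**Definition 1.** A nonnegative pair $(R_1,R_2)$ is *achievable* if, for every $\epsilon>0$, there are arbitrarily long codes with error probability at most $\epsilon$ and

$$\tfrac1nH(W_k)\ge R_k-\epsilon\quad(k=1,2),\qquad H(W|Z^n)\ge(1-\epsilon)H(W).$$

The set of achievable pairs is $\mathcal C$, and its largest sum rate is $C_{\rm sum}$. The codes constructed below also satisfy the strong condition $I(W;Z^n)\to0$.

## III. Achievable Rates

Let $[x]^+=\max\{x,0\}$, and define

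$$g(x)=\tfrac12\log(1+x),\qquad \ell(x)=-\tfrac12\log(1-x),\qquad S=h_1P_1+h_2P_2,$$

$$S_\rho=S-2\rho\sqrt{h_1h_2P_1P_2},\qquad \kappa=\frac{2\sqrt{h_1h_2P_1P_2}}{1+S},\qquad R_0=g(P_1)+g(P_2)-g(S).$$

Thus $0<\kappa<1$ and $1+S_\rho=(1+S)(1-\kappa\rho)$. At given powers, the region of [7, Thm. 1] is $R_k\le g(P_k)$, $R_1+R_2\le[R_0]^+$.

Our scheme has four parameters, subject to $\lambda b<1$:

- $p\in[0,P_1)$ is the power of the preview;
- $b\in[0,1]$ is the squared correlation of user 2's input with the noisy preview;
- $\lambda\in[0,1]$ is the fraction of user 2's power that user 1 decodes;
- $\theta\in[0,1)$ sets how finely user 1 describes the undecoded remainder back to user 2.

Put

$$\beta=\frac{bp}{1+p},\qquad r=\sqrt{\beta\Big(1-\frac p{P_1}\Big)},\qquad v=\frac{(1-\lambda)(1-\beta)P_2}{1-\lambda\beta},$$

$$I_1=g\Big(\frac{P_1+p^2}{1+p}\Big),\qquad I_2=g\big((1-\beta)P_2\big)-g(v),\qquad d=\ell(\lambda b)-\ell(\lambda\beta).$$

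The inputs will have correlation coefficient $-r$.

**Theorem 1.** Suppose that $I_1>\ell(\theta)$, and that $I_2>d$ or $\lambda=0$. Then every nonnegative pair with

$$R_1\le I_1-\ell(\theta),\qquad R_2\le I_2-d,\qquad R_1+R_2\le[K]^+$$

is achievable with strong secrecy, where

$$K=I_1+I_2-g(S_r)+g\big((h_2+\theta)v\big). \tag{2}$$

*Proof.* See Appendix I. ∎

The users may also exchange roles, lower their powers, and time-share. The choice $p=b=\theta=0$, $\lambda=1$ therefore recovers [7, Thm. 1].

**Corollary 1.** Every pair with $0\le R_k<g(P_k)$ and $R_1+R_2=R_0$ can be increased in both coordinates within $\mathcal C$.

*Proof.* Take $\lambda=1$ and $\theta=0$, and fix $b>0$ with $\ell(b)<g(P_2)-R_2$. As $p\downarrow0$, the individual bounds tend to $g(P_1)$ and $g(P_2)-\ell(b)$, while

$$K=R_0+\frac{\kappa\sqrt{bp}}{2\ln2}+O(p).\qquad∎$$

## IV. The Secrecy Capacity Region for a Weak Eavesdropper

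For $a\in[0,1]$ and $\rho\in[0,1)$, let

$$\varphi_a(\rho)=\frac12\log\frac{(1-\rho^2)^2}{1-a\rho},\qquad \rho_a=\frac{a}{2+\sqrt{4-3a^2}}\le\frac a3,\qquad G(a)=\varphi_a(\rho_a).$$

The derivative of $\varphi_a$ has the sign of $a-4\rho+3a\rho^2$. Hence $\varphi_a$ increases up to $\rho_a$ and decreases afterwards. In particular, $\rho_1=1/3$ and $G(1)=\frac12\log\frac{32}{27}$.

**Theorem 2.** Let $h_1h_2\le1$. Put $Q_k=P_k+1/(1+h_k)$ and $\kappa'=2\sqrt{h_1h_2Q_1Q_2}/(1+S)$. Then $\kappa'\le1$, and every achievable pair satisfies, for some $\sigma\in[0,\rho_{\kappa'}]$,

$$R_k\le g\big((1-\sigma^2)P_k\big),\qquad k=1,2,$$

$$R_1+R_2\le g\big((1+h_1)P_1\big)+g\big((1+h_2)P_2\big)-g(S)+\varphi_{\kappa'}(\sigma). \tag{3}$$

For codes with $\sum_i\operatorname{Cov}(X_{1i},X_{2i})\ge0$, which include all non-adaptive codes, one can take $\sigma=0$.

*Proof.* See Appendix II. ∎

For real $\eta$, let $\mathcal R(\eta)$ be the set of nonnegative pairs that satisfy, for some $\rho\in[0,\rho_\kappa]$,

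$$R_k\le g\big((1-\rho^2)P_k\big)\quad(k=1,2),\qquad R_1+R_2\le R_0+\varphi_\kappa(\rho)+\eta.$$

**Theorem 3.** Let $h_1,h_2\le1$ and $x=(1+S)^{-1/2}$. For all powers,

$$\mathcal R\big(-g(x)\big)\ \subseteq\ \mathcal C\ \subseteq\ \mathcal R\big(g(h_1)+g(h_2)+g(2x^2)\big). \tag{4}$$

If $h_1,h_2\to0$ and $S\to\infty$ in any manner, the Hausdorff distance between $\mathcal C$ and $\mathcal R(0)$ therefore tends to zero, and

$$C_{\rm sum}=R_0+G(\kappa)+o(1).$$

*Proof.* See Appendix III. ∎

By Theorem 2, codes with uncorrelated inputs have sum rate at most $R_0+o(1)$ in this limit. All of the gain $G(\kappa)$ is thus due to correlation. When $h_1P_1=h_2P_2$, the optimal correlation tends to $-1/3$.

## V. Maximization of Sum Rate

For the sum rate, only one of the gains needs to be small. Label the users so that $h_1\le h_2$.

**Theorem 4.** Fix $0<h_1\le h_2$. As $\min\{P_1,P_2\}\to\infty$,

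$$-o(1)\ \le\ C_{\rm sum}-\big[R_0+g(h_2)+G(\kappa)\big]\ \le\ \Gamma+o(1),$$

where

$$\Gamma=\begin{cases}g(h_1),&h_1h_2\le1,\\[1mm] \dfrac12\log\dfrac{(\sqrt{h_1}+\sqrt{h_2})^2}{1+h_2},&h_1h_2>1.\end{cases}$$

In both cases, $\Gamma\le\min\big\{g(h_1),\ \log\big(1+\sqrt{h_1/(1+h_2)}\big)\big\}$.

*Proof.* See Appendix IV. ∎

The two receiver noises play different roles here. The noise at user 2 creates the input correlation and yields $G(\kappa)$. The noisy observation of user 1 supplies additional key and yields $g(h_2)$.

## VI. Cooperative Jamming

In [7], a user that sends no data jams with white noise. It does better to jam with an inverted and amplified copy of the noisy preview. For $0\le p<P_1$, define

$$J_1(p)=g\Big(\frac{P_1+p^2}{1+p}\Big)+g\Big(\frac{h_2P_2}{1+p}\Big)-g(S_r),\qquad r^2=\frac{p(P_1-p)}{(1+p)P_1},$$

and define $J_2$ symmetrically. The white-noise jamming rate of [7] is $J_k(0)$.

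**Theorem 5.** The pair $([J_1(p)]^+,0)$ is achievable, and $J_1(p)>J_1(0)$ for all small $p>0$. The same holds with the users exchanged. If $R^*=\max\{R_0,J_1(0),J_2(0)\}$ is positive, then Theorem 1 achieves a sum rate strictly greater than $R^*$.

*Proof.* Take $\lambda=\theta=0$ and $b=1$. Then $I_2=d=0$ and $K=J_1(p)$. Also $K\le I_1$, because $S_r\ge(1-r^2)h_2P_2\ge h_2v$. Finally,

$$J_1(p)=J_1(0)+\frac{\kappa\sqrt p}{2\ln2}+O(p).$$

The case $R^*=R_0$ follows from Corollary 1. ∎

The value $[R^*]^+$ also bounds the sum rate of [11, Cor. 2]. With total powers $P_k'\le P_k$ and prefix-noise powers $n_k\le P_k'$, that sum rate is at most

$$\sum_{k}\big[g(P_k')-g(n_k)\big]-g(h_1P_1'+h_2P_2')+g(h_1n_1+h_2n_2). \tag{5}$$

This expression is monotone in each variable separately, and it is nondecreasing along $n_k=P_k'$. It is therefore maximized with $P_k'=P_k$ and $n_k\in\{0,P_k\}$.

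## VII. Numerical Results and Conclusions

The table gives sum rates in bits for $h_1=h_2=h$ and $P_1=P_2=P$. Theorem 1 is evaluated at $p=1/8$, $\lambda=1$, $\theta=0$, with $b=0.99$ in the first row and $b=0.9999$ in the second.

| $(h,P)$ | Achieved in [7], [11, Cor. 2] | Upper bound, uncorrelated inputs | **Achieved, Theorem 1** | **Upper bound, Theorem 2** | Upper bound of [10] |
|---|---|---|---|---|---|
| $(10^{-2},10^4)$ | 9.462 | 9.477 | **9.582** | **9.598** | 9.973 |
| $(10^{-3},10^7)$ | 16.110 | 16.111 | **16.232** | **16.234** | 16.611 |

Key generation from the prefix noise [12] cannot reach these rates. By the conditional mutual information bound of [5], [6], it adds at most $\sum_kg((1+h_k)n_k)-g(h_1n_1+h_2n_2)$ to (5). For $h_1,h_2\le1$, the rate $R_0$ is nondecreasing in the powers, so the total is at most $R_0+g(h_1)+g(h_2)$.

Two users can thus use their own link to coordinate a partial cancellation at the eavesdropper. For small eavesdropper gains and high received power, this accounts for the whole difference between the region of [7] and the secrecy capacity region. Our bounds do not meet when $h_1$ and $h_2$ are comparable and not small, and they leave a gap when $S$ stays bounded.

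## Appendix I: Achievability Proof

We first build a reliable protocol whose indices have large equivocation. The following lemma turns such a protocol into a secure code.

### A. From equivocation to secrecy

**Lemma 1.** Fix $\bar R_1,\bar R_2\ge0$ and $K,c>0$. Suppose that for every $\epsilon>0$ there is an adaptive protocol of length $N\ge1/\epsilon$ that obeys the power constraints and has the following properties.

1. The users are given independent uniform strings $M_k$ of at least $N(\bar R_k-\epsilon)$ bits.
2. User $k$ produces an index $T_k$ that contains $M_k$ and takes at most $2^{cN}$ values. The other user recovers it with error probability at most $\epsilon$.
3. $H(T_1,T_2|Z^N)\ge N(K-\epsilon)$.

Then all nonnegative pairs with $R_k\le\bar R_k$ and $R_1+R_2\le K$ are achievable with strong secrecy.

*Proof.* A *round* begins with $m$ independent runs of the protocol. Each user then sends a Slepian–Wolf bin index of $T_k^m$ of length $m(2+\epsilon cN)$ bits. An ordinary channel code does this in $O(\epsilon mN)$ further uses. By Fano's inequality the bin rate exceeds the required conditional entropy, so both users learn $T=(T_1^m,T_2^m)$ with error probability exponentially small in $m$.

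We use the leftover hash lemma in the following form [23, Lemma 4]. Suppose that $-\log P(T|Z)\ge\gamma$ with probability at least $1-\delta$, and that $f$ further bits are revealed. Then a two-universal hash of $T$ to $k$ bits is, on average over the hash, within total variation $2\delta+2^{(k+f-\gamma)/2}$ of a uniform string independent of $Z$ and those bits.

Reveal both bin indices, and take

$$\gamma=m\big(N(K-\epsilon)-\tfrac12\big),\qquad k=\lfloor\gamma-f-m/2\rfloor=mN\big(K-O(\epsilon)\big).$$

The Chernoff bound for nonnegative i.i.d. variables makes $\delta$ exponentially small. Fix good bins and a good hash. With uniform inputs, the round is then within $\tau$ in total variation of an error-free round whose key is uniform and independent of the eavesdropper's view, where $\tau$ is exponentially small in $m$.

Run $L$ rounds, the first with random inputs. In each later round, the users encrypt message bits with disjoint parts of the previous key, used as one-time pads. They fill the rest of their inputs with fresh random bits.

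Fix the messages. If the previous key is uniform and independent of the eavesdropper's past, then so are the new inputs. By induction, up to $L\tau$ in total variation, no error occurs and the eavesdropper's view has a law that does not depend on the messages.

If two laws of a pair $(W,Z)$ are within $\delta\le\frac12$ in total variation, a maximal coupling shows that their values of $H(W|Z)$ differ by at most

$$h_b(\delta)+\delta\log|\mathcal W|, \tag{6}$$

where $h_b$ is the binary entropy. Hence the error probability and $I(W;Z)$ tend to zero as $m\to\infty$. Now let $L\to\infty$ and $\epsilon\to0$. ∎

### B. A scalar model

Let $A,A',N',N_q$ and the channel noises be independent standard normal variables, and put

$$X_1=\sqrt{P_1-p}\,A+\sqrt p\,A',\qquad U=\frac{\sqrt p\,A+N'}{\sqrt{1+p}}.$$

Generate $U\to X_2\to V$ through Gaussian channels with fresh noises, so that $X_2\sim\mathcal N(0,P_2)$, $V\sim\mathcal N(0,1)$, $\operatorname{corr}(U,X_2)=-\sqrt b$ and $\operatorname{corr}(X_2,V)=\sqrt\lambda$. Define the outputs by (1). Then $\operatorname{corr}(A,X_2)=-\sqrt\beta$ and $\operatorname{Var}Z=1+S_r$.

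The residual $\Xi=X_2-\mathbb E[X_2|A,V]$ has variance $v$. Put

$$E=\Xi+N_1=Y_1-\mathbb E[X_2|A,V],\qquad \hat E=\sqrt\theta\,E+\sqrt{1-\theta}\,N_q.$$

The Gaussian formulas give

$$\begin{aligned}
&I(A;U,Y_2)=g\Big(p+\frac{P_1-p}{1+p}\Big)=I_1,\\
&I(U;V)=\ell(\lambda b),\qquad I(V;A,Y_1)=\ell(\lambda\beta)+I_2,\\
&I(E;\hat E)=g(\theta v)+\ell(\theta),\qquad I(\Xi;\hat E)=g(\theta v).
\end{aligned}\tag{7}$$

Write $X_2=\mathbb E[X_2|U,V]+sF$, where $s\ge0$ and $F$ is standard normal and independent of $(A,A',N',V)$ and of $N_q,N_1,N_2,N_W$. Let $\Omega=(N',F,N_1)$ and $O=(A,A',V,\hat E,Z)$. We claim that

$$I(\Omega;O)=d+g\big((h_2+\theta)v\big)+\ell(\theta). \tag{8}$$

First, $I(\Omega;A,A',V)=I(U;V|A)=d$. Given $(A,A',V)$, the pair $(\hat E,Z)$ is equivalent to $(\hat E,\sqrt{h_2}\,\Xi+N_W)$. Its covariance determinant is $1+(h_2+\theta)v$, and this falls to $1-\theta$ when $\Omega$ is also given. This proves (8).

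### C. The protocol

Fix a small $\epsilon>0$ and a large integer $J$. We use blocks $j=0,\dots,J$ of length $n$. For each $j\ge1$, generate independent i.i.d. codebooks according to the scalar marginals:

1. words $\mathbf A_j$, indexed by $(M_{1j},B_{j-2})$, with rates $I_1-\ell(\theta)-3\epsilon$ and $\ell(\theta)+2\epsilon$;
2. words $\mathbf V_j$, indexed by $(M_{2j},L_j)$, with rates $I_2-d-2\epsilon$ and $\ell(\lambda b)+\epsilon$;
3. for $j\le J-2$, words $\hat{\mathbf E}_j$, indexed by $(B_j,B_j')$, with rates $\ell(\theta)+2\epsilon$ and $[g(\theta v)-\epsilon]^+$.

Here $\mathbf A_0=0$, the indices $B_{-1},B_0$ are constants, and the codebook for $\mathbf A_{J+1}$ has one word. If $\lambda=0$, the codebook for $\mathbf V_j$ also has one word.

In block $j$, user 1 sends $\sqrt{P_1-p}\,\mathbf A_j+\sqrt p\,\mathbf A_{j+1}$. This is causal, because $\mathbf A_{j+1}$ needs only $M_{1,j+1}$ and $B_{j-1}$.

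User 2 is silent in block 0. Before block $j\ge1$, it forms

$$\mathbf U_j=\frac{\mathbf Y_{2,j-1}-\sqrt{P_1-p}\,\mathbf A_{j-1}}{\sqrt{1+p}}=\frac{\sqrt p\,\mathbf A_j+\mathbf N_{2,j-1}}{\sqrt{1+p}}.$$

It selects $L_j$ by the likelihood encoder [24], that is, with probability proportional to $p_{U|V}^{\otimes n}(\mathbf U_j|\mathbf V_j(M_{2j},L_j))$. It then sends $\mathbb E[X_2|\mathbf U_j,\mathbf V_j]+s\mathbf F_j$, computed coordinatewise with a fresh standard normal vector $\mathbf F_j$.

After block $j\ge1$, the users proceed as follows.

- User 2 decodes the index of $\mathbf A_j$ from $(\mathbf U_j,\mathbf Y_{2j})$.
- User 1 decodes $(M_{2j},L_j)$ from $(\mathbf A_j,\mathbf Y_{1j})$. If $j\le J-2$, it forms $\mathbf E_j$ and selects $(B_j,B_j')$ by the likelihood encoder for $p_{E|\hat E}$.
- Once user 2 has learned $B_j$, two blocks later, it decodes $B_j'$ from $\boldsymbol\Xi_j$.

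A user about to exceed its energy budget sends zeros from then on.

### D. Reliability

Consider the *genie-aided* system, in which the true words replace the decoded ones in all later operations and there is no energy cutoff. It coincides with the real system unless it contains a decoding error or exceeds an energy budget.

The soft-covering lemma, which holds for general alphabets [24], states the following. If a uniformly chosen word of an i.i.d. codebook of rate above $I(U;V)$ is sent through $p_{U|V}^{\otimes n}$, the expected total variation between the output law and $p_U^{\otimes n}$ tends to zero.

The likelihood encoder is the posterior of that experiment. So, for an i.i.d. source independent of the codebook, it can be replaced by the following procedure at a cost of $o(1)$ in total variation. Choose the index uniformly, draw that word from the source through $p_{V|U}^{\otimes n}$, and draw all other words independently. The codebook is independent of all earlier variables, so those variables can be appended to both laws through the same kernel from the source.

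Make this replacement at each selection, in order of time. The rates suffice by (7), and each source is i.i.d. once the earlier replacements have been made. When $\lambda=0$, the word $\mathbf V_j$ already has the required law.

In the resulting system, each block consists of i.i.d. copies of the scalar model, and the unselected words are independent of all signals. The three decoders search over rates

$$I_1-\epsilon,\qquad I_2+\ell(\lambda\beta)-\epsilon,\qquad [g(\theta v)-\epsilon]^+,$$

except that no search is needed when there is only one candidate. By (7), the usual threshold decoders succeed with probability $1-o(1)$. The mean energies are $n(p+JP_1)$ and $nJP_2$, strictly below the budgets $n(J+1)P_k$.

Hence the real system is reliable, and it agrees with the genie-aided system with probability $1-o(1)$.

We also need second moments in the genie-aided system. Each signal is a fixed linear combination of noise vectors and codewords. The maximum of $\|\cdot\|^4/n^2$ over exponentially many Gaussian words has bounded expectation. The normalized inner products of the signals are therefore uniformly integrable, and their expectations converge to the scalar covariances.

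### E. Equivocation

Let $T_k$ collect the indices chosen by user $k$, and let $T=(T_1,T_2)$. Let $\boldsymbol\Omega$ collect the independent vectors $\boldsymbol\Omega_j=(\mathbf N_{2,j-1},\mathbf F_j,\mathbf N_{1j})$. We work in the genie-aided system and condition on the codebooks. The chain rule gives

$$H(T|\mathbf Z)=H(T|\boldsymbol\Omega)+I(\boldsymbol\Omega;T,\mathbf Z)-I(T,\boldsymbol\Omega;\mathbf Z). \tag{9}$$

The messages are independent of $\boldsymbol\Omega$, so

$$H(T|\boldsymbol\Omega)\ge nJ\big(I_1-\ell(\theta)+I_2-d-5\epsilon\big)-o(n).$$

The inputs are functions of $(T,\boldsymbol\Omega)$, which is independent of $\mathbf N_W$. The Gaussian maximum-entropy bound gives

$$I(T,\boldsymbol\Omega;\mathbf Z)\le nJg(S_r)+ng(h_1p)+o(n).$$

For $1\le j\le J-2$, the pair $(T,\mathbf Z)$ and the codebooks determine $\mathbf O_j=(\mathbf A_j,\mathbf A_{j+1},\mathbf V_j,\hat{\mathbf E}_j,\mathbf Z_j)$. The $\boldsymbol\Omega_j$ are independent of each other and of the codebooks. Hence the middle term of (9) is at least $\sum_jI(\boldsymbol\Omega_j;\mathbf O_j)$, with no conditioning on the codebooks.

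Let $\Lambda O=\mathbb E[\Omega|O]$ in the scalar model. Then

$$I(\boldsymbol\Omega_j;\mathbf O_j)\ge h(\boldsymbol\Omega_j)-h(\boldsymbol\Omega_j-\Lambda\mathbf O_j)\ge nI(\Omega;O)-o(n),$$

by the maximum-entropy bound and the convergence of second moments. Substituting (8) and these bounds into (9) yields

$$H(T|\mathbf Z)\ge nJ\big(K-5\epsilon-O(1/J)\big)-o(n).$$

By (6), the same bound holds in the real system.

By Markov's inequality, the error probability is $o(1)$ outside a set of codebooks of probability $o(1)$. That set contributes $o(n)$ to the average equivocation, because $T$ has $O(n)$ bits. Some fixed codebook therefore has both properties. Lemma 1, with $J$ large and $\epsilon$ small, proves Theorem 1. ∎

## Appendix II: Proof of Theorem 2

Subtract from each $X_{ki}$ its mean. This changes no information quantity and does not increase second moments. Put $\bar c=-\frac1n\sum_i\mathbb E[X_{1i}X_{2i}]$.

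Let $\nu_k=1/(1+h_k)$ and

$$\nu_0=1-h_1\nu_1-h_2\nu_2=(1-h_1h_2)\nu_1\nu_2\ge0.$$

Then $1+S=h_1Q_1+h_2Q_2+\nu_0$, so $\kappa'\le1$. Let $\sigma$ be the point of $[0,\rho_{\kappa'}]$ nearest to $\bar c/\sqrt{Q_1Q_2}$. In particular, $\sigma=0$ if $\bar c\le0$.

**Individual rates.** Let $\alpha=\sigma\sqrt{P_1/P_2}$. Then

$$I(W_1;Y_2^n|\Theta_2)\le\sum_i\big[h(Y_{2i}+\alpha X_{2i})-h(N_2)\big]\le n\,g(P_1-2\alpha\bar c+\alpha^2P_2).$$

If $\sigma>0$, then $\bar c\ge\sigma\sqrt{P_1P_2}$. So in all cases the right side is at most $ng((1-\sigma^2)P_1)$. Fano's inequality gives the bound on $R_1$, and the bound on $R_2$ is symmetric.

**Dependence balance.** This step is the two-user case of [21, Lemma 1]. Define

$$\Phi_i=I(\Theta_1,Y_1^i;\Theta_2,Y_2^i|Z^i),$$

so that $\Phi_0=0$. Both users can decode $W$, so Fano's inequality and secrecy give $\Phi_n\ge(1-3\epsilon)H(W)-2$.

Write $\mathsf A=(\Theta_1,Y_1^{i-1})$ and $\mathsf B=(\Theta_2,Y_2^{i-1})$. The outputs $Y_{1i}$ and $Y_{2i}$ are independent given $(\mathsf A,\mathsf B,Z^i)$. The chain rule therefore gives

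$$\Phi_i-\Phi_{i-1}=I(\mathsf A;Y_{2i},Z_i|\mathsf B,Z^{i-1})+I(\mathsf B;Y_{1i},Z_i|\mathsf A,Z^{i-1})-I(\mathsf A,\mathsf B;Z_i|Z^{i-1}).$$

Since conditioning reduces entropy, this is at most the average of

$$\Delta=I(X_1;Y_2,Z|X_2)+I(X_2;Y_1,Z|X_1)-I(X_1,X_2;Z)$$

over the conditional laws of $(X_{1i},X_{2i})$ given $Z^{i-1}$.

**A tangent bound on $\Delta$.** Take any input law with finite second moments. Let $\tilde X_k=X_k+\tilde N_k$, with independent $\tilde N_k\sim\mathcal N(0,\nu_k)$. Given $X_2$, the pair $(Y_2,Z)$ has a sufficient statistic for $X_1$ with the law of $\tilde X_1$, and symmetrically for $X_2$. Hence

$$\Delta\le h(\tilde X_1|\tilde X_2)+h(\tilde X_2|\tilde X_1)-h(Z)-h(\tilde N_1)-h(\tilde N_2)+h(N_W). \tag{10}$$

Moreover, $Z$ has the law of $Z_0=\sqrt{h_1}\tilde X_1+\sqrt{h_2}\tilde X_2$ plus independent $\mathcal N(0,\nu_0)$ noise.

Let $q_k=\mathbb E\tilde X_k^2$ and $c=-\mathbb E[\tilde X_1\tilde X_2]$. For a centered Gaussian pair $\tilde X$, the right side of (10) equals

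$$f(q_1,q_2,c)=\frac12\log\frac{(q_1q_2-c^2)^2}{\nu_1\nu_2\,q_1q_2\,z},\qquad z=h_1q_1+h_2q_2-2c\sqrt{h_1h_2}+\nu_0.$$

As a reference, take the centered Gaussian law with moments $m^*=(Q_1,Q_2,\sigma\sqrt{Q_1Q_2})$. Write $D(\cdot)$ for relative entropy to the corresponding reference law.

Entropy equals cross-entropy minus relative entropy. The cross-entropy to a centered Gaussian is the tangent of the Gaussian entropy, viewed as a function of the second moments. So the right side of (10) equals

$$f(m^*)+\nabla f(m^*)\cdot\big((q_1,q_2,c)-m^*\big)-\big[2D(\tilde X)-D(\tilde X_1)-D(\tilde X_2)-D(Z)\big]. \tag{11}$$

We show that the square bracket is nonnegative. The entropic Brascamp–Lieb inequality [25, Prop. 3.3] states that $\sum_jw_jh(u_j\cdot\xi)\ge h(\xi)$ for unit vectors $u_j$ and weights $w_j\ge0$ with $\sum_jw_ju_ju_j^{\mathsf T}=I$. Equivalently, $\sum_jw_jD(u_j\cdot\xi)\le D(\xi)$ for standard Gaussian references. This second form remains true when $\sum_jw_ju_ju_j^{\mathsf T}\preceq I$: complete the decomposition and drop the added terms.

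Whiten the reference law, and let $u_1,u_2,u_3\in\mathbb R^2$ be the unit directions of $\tilde X_1,\tilde X_2,Z_0$. Put

$$\kappa_0=\frac{2\sqrt{h_1h_2Q_1Q_2}}{h_1Q_1+h_2Q_2}\ge\kappa'\ge3\sigma.$$

The matrix $\sum_ju_ju_j^{\mathsf T}$ has trace 3. Since $\sigma\le1/3$, its determinant satisfies

$$\sum_{i<j}\big(1-(u_i\cdot u_j)^2\big)=(1-\sigma^2)\Big(1+\frac1{1-\kappa_0\sigma}\Big)\ge(1-\sigma^2)(2+3\sigma^2)\ge2.$$

Its eigenvalues therefore lie in $[1,2]$, and we may take $w_j=1/2$. Together with $D(Z)\le D(Z_0)$, this shows that the bracket in (11) is nonnegative.

**Averaging.** At $m^*$, the derivative $\partial f/\partial q_k$ has the sign of

$$\frac2{1-\sigma^2}-1-\frac{h_kQ_k}z.$$

This is nonnegative, because $z\ge(1-\sigma^2)h_kQ_k$. The average of $q_k$ over time and over $Z^{i-1}$ is at most $Q_k$.

The average of $c$ is $\bar c$. The derivative $\partial f/\partial c$ has the sign of $\varphi_{\kappa'}'(\sigma)$, which is nonnegative and vanishes at $\sigma=\rho_{\kappa'}$. By the choice of $\sigma$, its product with $\bar c-\sigma\sqrt{Q_1Q_2}$ is at most zero.

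The linear term of (11) thus has nonpositive average, and $\Phi_n\le nf(m^*)$. The value $f(m^*)$ is the right side of (3). Passing to a sequence of codes along which $\sigma$ converges completes the proof. ∎

## Appendix III: Proof of Theorem 3

**Outer inclusion.** Since $h_k\le1$,

$$\kappa'^2-\kappa^2=\frac{4h_1h_2(P_1\nu_2+P_2\nu_1+\nu_1\nu_2)}{(1+S)^2}\le4x^2.$$

The parameter of Theorem 2 satisfies $\sigma\le\kappa'/3$, so

$$\varphi_{\kappa'}(\sigma)-\varphi_\kappa(\sigma)=g\Big(\frac{\sigma(\kappa'-\kappa)}{1-\kappa'\sigma}\Big)\le g\Big(\frac{\kappa'^2-\kappa^2}2\Big)\le g(2x^2).$$

Also $g((1+h_k)P_k)\le g(P_k)+g(h_k)$. Replacing $\sigma$ by $\rho=\min\{\sigma,\rho_\kappa\}$ can only increase $\varphi_\kappa$ and the individual bounds. This gives the outer inclusion.

**Inner inclusion.** Take a pair in $\mathcal R(-g(x))$ with parameter $\rho$, and put $c_k=g((1-\rho^2)P_k)$. Since $c_k\ge g(P_k)-\ell(\rho^2)$,

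$$R_1+R_2\le c_1+c_2-g(S_\rho)-g(x). \tag{12}$$

So $c_k-R_k>g(S_\rho)/2$ for some $k$, and by symmetry we may assume that $k=2$. Apply Theorem 1 with

$$\lambda=1,\qquad\theta=0,\qquad p=\frac{\rho^2}{1-\rho^2},\qquad b=1-(1+S_\rho)^{-1/2}.$$

From $\rho\le\kappa/3$ and $\kappa^2\le4P_1x^2$, we get $p\le\kappa^2/8\le P_1x^2/2<P_1$. We also have $I_1\ge c_1$, $I_2\ge c_2$ and $d\le\ell(b)=g(S_\rho)/2$. Thus $R_1\le I_1$ and $0\le R_2<I_2-d$.

It remains to check the sum rate. Since $\kappa\rho\le1/3$, we have $1-b\le\sqrt{3/2}\,x$. Therefore

$$r=\rho\sqrt{b(1-p/P_1)}\ge\rho\big(1-\sqrt{3/2}\,x-x^2/2\big)\ge\rho(1-2x),$$

and

$$g(S_r)-g(S_\rho)=g\Big(\frac{\kappa(\rho-r)}{1-\kappa\rho}\Big)\le g(x).$$

Hence $K$ is at least the right side of (12), which proves (4).

Finally, lowering $R_1+R_2$ by the difference of the two offsets in (4) takes any point of the outer set into the inner set or to the origin. This gives the limit statements. ∎

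## Appendix IV: Proof of Theorem 4

**Lower bound.** Fix $b<1$, $\theta<1$ and $v_0>0$. Put $\rho=\rho_\kappa$, and apply Theorem 1 with $p=\rho^2/(1-\rho^2)\le1/8$ and $\lambda=1-v_0/P_2$. As both powers grow, we have $v\to v_0$, $r=\sqrt b\,\rho+o(1)$, $d\le\ell(b)$, and

$$I_1=g(P_1)-\ell(\rho^2)+o(1),\qquad I_2=g(P_2)-\ell(b\rho^2)-g(v_0)+o(1).$$

The hypotheses of Theorem 1 therefore hold for large powers, and

$$K=R_0+\frac12\log\frac{(1-\rho^2)(1-b\rho^2)}{1-\kappa\sqrt b\,\rho}+g\big((h_2+\theta)v_0\big)-g(v_0)+o(1).$$

The two individual bounds sum to $g(P_1)+g(P_2)-O(1)$. This eventually exceeds $K$, because $g(S)\to\infty$. Hence $C_{\rm sum}\ge K$.

As $b,\theta\uparrow1$ and $v_0\to\infty$, the explicit terms after $R_0$ approach $G(\kappa)+g(h_2)$, uniformly in $\kappa\in[0,1]$. This proves the lower bound.

**Upper bound.** As in [10], we weaken the eavesdropper by adding noise. This replaces $h_k$ by $th_k$ for some $0<t\le1$, and every secure code remains secure. Take $t=\min\{1,(h_1h_2)^{-1/2}\}$, so that Theorem 2 applies.

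As both powers grow, the value of $\kappa'$ for the weakened channel is $\kappa+o(1)$. Since $G$ is uniformly continuous on $[0,1]$, (3) gives

$$C_{\rm sum}\le R_0+\frac12\log\frac{(1+th_1)(1+th_2)}t+G(\kappa)+o(1).$$

The second term equals $g(h_2)+\Gamma$.

**Bounds on $\Gamma$.** The inequality $(\sqrt{h_1}+\sqrt{h_2})^2\le(1+h_1)(1+h_2)$ gives $\Gamma\le g(h_1)$. Put $u=\sqrt{h_1/(1+h_2)}$. If $h_1h_2>1$, then $\Gamma\le\log(1+u)$ directly. If $h_1h_2\le1$, then $h_1\le1$ and $h_1(1+h_2)\le2$. Hence $h_1\le\sqrt2\,u$, and $1+h_1\le(1+u)^2$. ∎
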